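\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Gap Between the Gaussian Entropy Cone and the Entropy Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shadbakht and Hassibi proved that three jointly Gaussian random variables generate, as a closed convex cone, the entropy region of three arbitrary continuous random variables. Exact equality is now known to fail from four variables on. We show that the gap grows without bound, even if the Gaussian variables are vectors of unrestricted length. There is an entropic vector on $n$ variables that no point of the closed Gaussian cone approximates coordinatewise within a factor smaller than $n^{1/4}/206$, whereas a factor $\sqrt n$ always suffices. The proof rests on a new determinantal inequality: for a monotone point of the cone, a pairwise independent random subset of the variables has at least $1/51$ of the expected entropy of any random subset with the same marginals. We then consider the inner bounds given by the monotone points of the cone. For certain networks with $k$ unicast sessions they miss the sum capacity by a factor $k^{1-o(1)}$. For certain access structures on $n$ participants that have one-bit shares, they require shares $2^{\Omega(n)}$ times as large as the secret, which is the worst possible up to the constant in the exponent.
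\end{abstract}

\section{Introduction}

The capacity of a wired network can be expressed as an optimization problem over entropy vectors \cite{HS07,YYZ}, and so can the share size in secret sharing. Since the region of entropy vectors is unknown for four or more variables, it is natural to replace it by a tractable part and to ask how much is lost. Shadbakht and Hassibi \cite{SH} proposed the part generated by jointly Gaussian vectors. They showed that nothing is lost for three variables, and that four Gaussians can violate the Ingleton inequality, which every linear code obeys. This paper gives lower bounds on the loss for many variables.

Let $\N=\{1,\ldots,n\}$. The entropy vector of discrete random variables $X_1,\ldots,X_n$ is the function $h(S)=H(X_S)$, $S\subseteq\N$. The set of these vectors is denoted by $\Gamma_n^*$ and its closure by $\bar\Gamma_n^*$. All set functions below vanish on the empty set, and inequalities between them are coordinatewise. We write
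\[
g(S|U)=g(S\cup U)-g(U),\qquad I_g(S;S'|U)=g(S|U)-g(S|S'\cup U),
\]
and omit $U$ when it is empty. A function is \emph{modular} if $g(S)=\sum_{i\in S}g(i)$. A submodular function is monotone if and only if $g(i|\N\setminus i)\ge0$ for all $i$.

Now let $X_i\in\R^{T_i}$ be zero-mean jointly Gaussian vectors with positive definite covariance matrix $R$. Let $R_S$ be the principal submatrix on the blocks in $S$, and put
\begin{equation}
g_R(S)=\log\det R_S .
\end{equation}
Logarithms are natural. Up to a modular function, $g_R$ is twice the differential entropy, so $I_{g_R}$ is twice the mutual information. The \emph{Gaussian cone} $\G_n$ is the closed convex cone generated by all $g_R$, with no bound on the lengths $T_i$. Using a common length $T$ and dividing by $T$, as in \cite{SH}, gives the same cone.

Every element of $\G_n$ is submodular, and its restriction to a subset of the variables lies in the corresponding Gaussian cone. Diagonal matrices show that $\G_n$ contains all modular functions. Stacking independent tuples adds their functions, so every element of $\G_n$ is a limit of functions $c\,g_R$ with $c>0$. We denote the set of monotone elements of $\G_n$ by $\G_n^+$.

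Call $R$ \emph{admissible} if $(R^{-1})_{ii}\preceq I$ for all $i$, or equivalently if $\Cov(X_i|X_{\N\setminus i})\succeq I$ for all $i$. In that case $g_R$ is monotone.

\begin{lemma}[Normal form]\label{lem:normal}
Every $g\in\G_n^+$ is a limit of functions $c\,g_R$ with $c>0$ and $R$ admissible.
\end{lemma}

\begin{IEEEproof}
Take a sequence of functions $c\,g_R$ tending to $g$. In each term, apply an invertible linear map to each $X_i$ so that its conditional covariance given the other variables becomes $e^{\lambda_i}I$, where $\lambda_i=g(i|\N\setminus i)/(cT_i)\ge0$. This adds to $c\,g_R$ the modular function with weights $g(i|\N\setminus i)-c\,g_R(i|\N\setminus i)$, and these weights tend to zero.
\end{IEEEproof}

We measure the gap between $\G_n$ and $\Gamma_n^*$ in three ways.
\begin{enumerate}
\item Let $D_n$ be the infimum of the numbers $D$ such that for every $h\in\Gamma_n^*$ some $g\in\G_n$ satisfies $h\le g\le Dh$. The theorem of \cite{SH} gives $D_3=1$. We prove that $n^{1/4}/206\le D_n\le\sqrt n$.
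\item For every $\varepsilon>0$ we give a network with $k$ unicast sessions whose sum capacity is at least $k^{1-\varepsilon}$, while the sum rate obtainable from $\G^+_{k+1}$ is at most $k^{\varepsilon}$.
\item We give access structures on $n$ participants that have a one-bit secret and one-bit shares, but whose realizations in $\G_{n+1}^+$ have shares $2^{\Omega(n)}$ times as large as the secret.
\end{enumerate}
Adding independent noises uniform on $[0,1]$ to integer-valued variables turns their entropies into differential entropies. Hence the examples also lie in the continuous entropy region considered in \cite{SH}.

Section \ref{sec:known} reviews earlier work. Sections \ref{sec:approx}, \ref{sec:network} and \ref{sec:secret} prove the three results in the above order, and Section \ref{sec:concl} discusses what remains open.

\section{Some Known Results}\label{sec:known}

Chan \cite{Chan} showed that every valid discrete information inequality is the sum of a valid continuous one and a nonnegative combination of the terms $h(i|\N\setminus i)$. It follows that $\G_n^+\subseteq\bar\Gamma_n^*$, so $\G_n^+$ is an inner bound for discrete problems. It includes linear coding over the reals.

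\begin{theorem}[Chan, Guo and Yeung \cite{CGY}]\label{thm:CGY}
If $V_1,\ldots,V_n$ are subspaces of $\R^d$, then the function $S\mapsto\dim\sum_{i\in S}V_i$ belongs to $\G_n^+$.
\end{theorem}

Because of the Ingleton violation in \cite{SH}, the cone $\G_n^+$ is strictly larger than the cone of these rank functions for $n\ge4$. The largest violation by scalar Gaussians was found recently \cite{BB,Sendov}. Lower bounds for linear codes therefore do not automatically apply to $\G_n^+$.

The closest earlier result is due to Sun \cite{Sun}, who showed that $\G_n$ is strictly smaller than the continuous entropy cone for $n\ge4$. His argument uses the fact that $\G_n$ is closed under polymatroid duality, while $\bar\Gamma_n^*$ is not \cite{Kaced,WLK}. It gives $D_n>1$ for $n\ge4$, through an inequality that is violated by about $3\times10^{-4}$ nats. We know of no earlier lower bound on $D_n$ that tends to infinity. Our examples are all linear codes in characteristic two. Their duals are again linear codes, so the duality argument cannot detect them.

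Our upper bound on $D_n$ comes from John's theorem \cite{John}: every norm $\|\cdot\|$ on a real space of dimension $d$ admits a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$. It has the following consequence.

\begin{theorem}[Goemans, Harvey, Iwata and Mirrokni \cite{GHIM}]\label{thm:GHIM}
For every monotone submodular $h$ on $\N$ there is a modular $w\ge0$ with $\sqrt{w}\le h\le\sqrt{nw}$.
\end{theorem}

Our proofs borrow several ideas. Dughmi, Kalayci and Patel \cite{DKP} showed that pairwise independent random sets can have very small rank in matroids over finite fields. They, and Gupta et al.\ \cite{GHKL}, showed that this does not happen in several special classes of matroids. Over the reals, a change of basis of the kind introduced by Barthe and Forster \cite{Barthe,Forster}, or a related scaling, followed by a second moment estimate, underlies quantitative Sylvester--Gallai theorems \cite{BDWY,DH}. Lemma \ref{lem:mac} is a log-determinant analogue of that method.

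The networks in Section \ref{sec:network} use the Frankl--Wilson graphs \cite{FW}. Alon \cite{Alon} and Lubetzky and Stav \cite{LS} used such graphs to compare different fields, and \cite{SAD} treats vector linear codes. Section \ref{sec:secret} uses the rank measure of Razborov \cite{Razborov}, which was applied to linear and multilinear secret sharing in \cite{Gal,BBPT}. The access structure and the matrix there are a direct instance of the lifting method of Pitassi and Robere \cite{PR}, who separated linear schemes in different characteristics. They are built on Grigoriev's argument for Tseitin formulas \cite{Grigoriev}. What is new in these two sections is the pair of inequalities, Lemmas \ref{lem:index} and \ref{lem:rank}, that carry such arguments over to the closed Gaussian cone.

\section{Approximating the Entropy Region of $n$ Random Variables}\label{sec:approx}

\subsection{Main Results}

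A random set $A\subseteq\N$ is \emph{pairwise independent} if the events $\{i\in A\}$ are pairwise independent.

\begin{theorem}[Pairwise independent subsets]\label{thm:pi}
Let $A$ be a pairwise independent random subset of $\N$. Let $B$ be any random subset with $\Pr[i\in B]\le\Pr[i\in A]$ for all $i$. Then every $g\in\G_n^+$ satisfies
\begin{equation}\label{eq:pi}
\E g(B)\le 51\,\E g(A).
\end{equation}
\end{theorem}

For every positive definite $R$, the function $\log\det R_S+\sum_{i\in S}\log\det (R^{-1})_{ii}$ belongs to $\G_n^+$. Thus (\ref{eq:pi}) is an inequality among the block principal minors of an arbitrary positive definite matrix. Its constant depends on neither the number of blocks nor their sizes. Discrete entropies violate it by an unbounded factor, which leads to our main theorem.

\begin{theorem}[Approximation factor of the Gaussian cone]\label{thm:main}
For every $n$,
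\begin{equation}
\frac{n^{1/4}}{206}\le D_n\le\sqrt n .
\end{equation}
The upper bound already holds for the closed cone generated by scalar Gaussians.
\end{theorem}

If size is measured by rank instead of by the number of variables, the bounds agree up to a constant.

\begin{theorem}[Matroids of a given rank]\label{thm:rank}
If $h$ is the rank function of a matroid of rank $r\geq1$, then some $g\in\G_n$ satisfies $h\le g\le rh$. For every $r\ge3$ there is a matroid of rank $r$, representable over a finite field, for which $g\in\G_n$ and $h\le g\le Dh$ imply $D\ge r/306$.
\end{theorem}

The approximating function $g$ is not assumed to be monotone in either theorem.

\subsection{Proof of Main Results}

We first prove Theorem \ref{thm:pi} for functions of the form
\begin{equation}\label{eq:mac}
f(S)=\log\det\Big(I+\sum_{i\in S}C_i\Big),\qquad C_i\succeq0,
\end{equation}
which describe Gaussian multiple access channels. We then show that $g_R$, for admissible $R$, is within a constant factor of such a function plus a modular one.

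\begin{lemma}\label{lem:mac}
If $A$ and $B$ are as in Theorem \ref{thm:pi} and $f$ has the form (\ref{eq:mac}), then $\E f(B)\le6\,\E f(A)$.
\end{lemma}

\begin{IEEEproof}
Let $p_i=\Pr[i\in A]$. We may discard the indices with $p_i=0$.

(a) \emph{A change of basis.} On positive definite matrices $Z$, consider the function
\[
\tr Z-\log\det Z+\sum_ip_i\log\det\big(I+C_i^{1/2}ZC_i^{1/2}\big).
\]
The sum is nonnegative, and the first two terms tend to infinity when an eigenvalue of $Z$ tends to $0$ or $\infty$. Hence there is a minimizer $Z=Q^{-1}$. The gradient vanishes there:
\[
I-Q+\sum_ip_i\,C_i^{1/2}\big(I+C_i^{1/2}Q^{-1}C_i^{1/2}\big)^{-1}C_i^{1/2}=0 .
\]
Define $\Lambda_i=I+Q^{-1/2}C_iQ^{-1/2}$ and $P_i=I-\Lambda_i^{-1}$, so that $0\preceq P_i\preceq I$. Multiply the last equation by $Q^{-1/2}$ on both sides and use the identity $L(I+L^tL)^{-1}L^t=I-(I+LL^t)^{-1}$. This gives
\begin{equation}\label{eq:iso}
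\Sigma:=\sum_ip_iP_i=I-Q^{-1}.
\end{equation}
In particular $0\preceq\Sigma\preceq I$ and $Q\succeq I$.

(b) \emph{Upper bound for $B$.} Since $Q\succeq I$ and functions of the form (\ref{eq:mac}) are subadditive,
\[
f(S)\le\log\det\Big(Q+\sum_{i\in S}C_i\Big)\le\log\det Q+\sum_{i\in S}\log\det\Lambda_i .
\]
The inequality $\log x\le x-1$ is equivalent to $\log x\le(1-1/x)(1+\log x)$. Applying the latter to the eigenvalues of $Q$ and $\Lambda_i$, and using (\ref{eq:iso}), we obtain
\begin{equation}\label{eq:upper}
\E f(B)\le2\tr\Sigma+\tr(\Sigma\log Q)+\sum_ip_i\tr(P_i\log\Lambda_i).
\end{equation}

(c) \emph{Lower bound for a fixed set $S$.} Let $U$ be the block row $[P_i^{1/2}]_{i\in S}$ and let $\Lambda$ be block diagonal with blocks $\Lambda_i$, $i\in S$. Put
\[
W(u)=Q^{u/2}U\Lambda^{u/2},\qquad\psi(u)=\log\det\big(I+W(u)W(u)^t\big).
\]
Since $P_i$ commutes with $\Lambda_i$ and $P_i\Lambda_i=Q^{-1/2}C_iQ^{-1/2}$, we have $\psi(1)=f(S)$. By the Cauchy--Binet formula, $\det(I+WW^t)$ is the sum of the squares of all minors of $W$, including the empty one. In orthonormal bases that diagonalize $Q$ and $\Lambda$, each square has the form $ae^{bu}$ with $a\ge0$. Therefore $\psi$ is convex and $\psi(1)\ge\psi(0)+\psi'(0)$.

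Let $Y=UU^t=\sum_{i\in S}P_i$. Computing $\psi'(0)$ and using $\psi(0)\ge\tr[Y(I+Y)^{-1}]$, we get
\begin{equation}\label{eq:tangent}
f(S)\ge\tr\big[Y(I+Y)^{-1}(I+\log Q)\big]+\sum_{i\in S}\tr\big[(I+Y)^{-1}P_i\log\Lambda_i\big].
\end{equation}

(d) \emph{Averaging over $S=A$.} Pairwise independence and (\ref{eq:iso}) give $\E Y=\Sigma$ and
\[
\E Y^2=\Sigma^2+\sum_ip_i(1-p_i)P_i^2\preceq2\Sigma,\qquad
\E[Y\mid i\in A]=P_i+\sum_{j\ne i}p_jP_j\preceq2I .
\]
Since $1/(1+y)\ge(5-y)/9$ for $y\ge0$, it follows that
\[
\E\big[Y(I+Y)^{-1}\big]\succeq\tfrac13\Sigma,\qquad\E\big[(I+Y)^{-1}\mid i\in A\big]\succeq\tfrac13I .
\]
The matrices $I+\log Q$ and $P_i\log\Lambda_i$ are positive semidefinite, so (\ref{eq:tangent}) yields
\[
3\,\E f(A)\ge\tr\Sigma+\tr(\Sigma\log Q)+\sum_ip_i\tr(P_i\log\Lambda_i).
\]
All terms are nonnegative, and comparison with (\ref{eq:upper}) finishes the proof.
\end{IEEEproof}

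If $R\succeq I$, then $g_R$ itself has the form (\ref{eq:mac}). An admissible $R$ may have eigenvalues below $1$. Rescaling it would introduce an error proportional to the lengths $T_i$, which are unbounded. The next lemma avoids this error.

\begin{lemma}[Comparison with a multiple access channel]\label{lem:compare}
For every admissible $R$ there are a function $f$ of the form (\ref{eq:mac}) and a modular function $\mu\ge0$ such that
\[
\mu\le g_R,\qquad f\le2g_R,\qquad g_R\le4f+3\mu .
\]
\end{lemma}

\begin{IEEEproof}
Obtain $\hat R$ from $R$ by replacing each eigenvalue $x$ by $\hat x=\min(x,2)$, and let $G=R-\hat R\succeq0$. Define
\[
f(S)=\log\det\big(I+\tfrac12G_S\big),\qquad\mu(S)=\tr\,(\log R)_S .
\]
Then $\mu$ is modular. The function $f$ has the form (\ref{eq:mac}) with $C_i=\frac12G^{1/2}\Pi_iG^{1/2}$, where $\Pi_i$ is the projection onto the $i$th block of coordinates.

For all $x>0$ we have
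\begin{align}
0&\le\log x+(1/x-1),\label{eq:s1}\\
-\log\hat x&\le\log x+2(1/x-1),\label{eq:s2}\\
\hat x-1&\le3\log x+2(1/x-1).\label{eq:s3}
\end{align}
Indeed, (\ref{eq:s1}) is standard, and (\ref{eq:s2}) is equivalent to it on $(0,2]$. On $(0,2]$ the right side of (\ref{eq:s3}) minus the left side vanishes at $x=1$ and has derivative $(x-1)(2-x)/x^2$, so it is nonnegative. On $[2,\infty)$ the left sides are constant and the right sides increase.

Substitute $R$ for $x$ and take the trace over the blocks in $S$. Admissibility gives $\tr(R^{-1}-I)_S\le0$, and therefore
\begin{equation}\label{eq:three}
\mu(S)\ge0,\qquad\tr\,(\log\hat R)_S\ge-\mu(S),\qquad\tr\,(\hat R-I)_S\le3\mu(S).
\end{equation}

Every $P\succ0$ satisfies $\log\det P_S\ge\tr\,(\log P)_S$. To see this, sum Jensen's inequality $\log(v^tPv)\ge v^t(\log P)v$ over an orthonormal eigenbasis of $P_S$, extended by zeros. Taking $P=R$ gives $\mu\le g_R$. Taking $P=\hat R$ and using $\hat R_S\preceq2I$ gives
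\[
g_R(S)=\log\det\hat R_S+\log\det\big(I+(G_S)^{1/2}(\hat R_S)^{-1}(G_S)^{1/2}\big)\ge-\mu(S)+f(S).
\]
Hence $f\le2g_R$.

Finally, let $Z=G_S(I+G_S)^{-1}\succeq0$. Bounding the concave function $\log\det$ by its tangent at $I+G_S$, we obtain
\begin{align*}
g_R(S)&\le\log\det(I+G_S)+\tr\big[(I-Z)(\hat R_S-I)\big]\\
&\le\log\det(I+G_S)+\tr Z+\tr(\hat R_S-I)\le4f(S)+3\mu(S).
\end{align*}
The last step uses (\ref{eq:three}) and $y/(1+y)\le\log(1+y)\le2\log(1+y/2)$ for $y\geq0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:pi}]
By Lemma \ref{lem:normal} it suffices to treat $g=g_R$ with $R$ admissible. Lemmas \ref{lem:mac} and \ref{lem:compare} give
\[
\E g(B)\le4\,\E f(B)+3\,\E\mu(B)\le24\,\E f(A)+3\,\E\mu(A)\le51\,\E g(A).
\]
\end{IEEEproof}

To dispense with monotonicity we delete a random half of the variables.

\begin{lemma}\label{lem:half}
Let $A$ and $B$ be as in Theorem \ref{thm:pi}, with $\Pr[i\in A]=p$ for all $i$. Let $V$ be a uniformly random subset of $\N$, independent of them. If $g\in\G_n$ and $0\le g(S)\le\beta$ for all $S$, then
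\[
\E g(B\cap V)\le51\big(\E g(A\cap V)+p\beta\big).
\]
\end{lemma}

\begin{IEEEproof}
For $i\in\N$ let $w_i=\max\{0,-g(i|V\setminus i)\}$. For fixed $V$, the function $g(S)+\sum_{i\in S}w_i$ on the subsets of $V$ is a monotone element of the Gaussian cone. Theorem \ref{thm:pi}, applied to $A\cap V$ and $B\cap V$ and averaged over $V$, gives
\[
\E g(B\cap V)\le51\Big(\E g(A\cap V)+p\,\E\sum_{i\in V}w_i\Big).
\]
Since $w_i$ is independent of the event $\{i\in V\}$, we have $\E\sum_{i\in V}w_i=\E\sum_{i\notin V}w_i$. With $U=\{i\notin V:w_i>0\}$, submodularity gives $0\le g(V\cup U)\le g(V)-\sum_{i\notin V}w_i$. Hence $\sum_{i\notin V}w_i\le\beta$.
\end{IEEEproof}

\begin{lemma}[Reed--Muller codes]\label{lem:rm}
Let $q$ be a prime power, $m\ge2$ and $d\ge1$, and suppose that $K=\binom{m+d-1}{m}\le q$. Choose a uniformly random polynomial over $\F_q$ in $m$ variables of degree less than $d$. Let $h$ be the entropy vector of its $n=q^m$ values, in units of $\log q$. If $g\in\G_n$ and $h\le g\le Dh$, then
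\[
D\ge\frac{K}{102(d+1)} .
\]
\end{lemma}

\begin{IEEEproof}
Since $d\le K\le q$, the values determine the polynomial. Thus $h$ is the rank function of a matroid of rank $K$ on $\N=\F_q^m$. It is invariant under translations, and every affine line has rank at most $d$.

Let $p=q^{1-m}$, so that $pK\le1$. A uniformly random line contains a given point with probability $p$. It contains two given points with probability $\pi=p(q-1)/(q^m-1)\le p^2$. Choose $\epsilon\in[0,1]$ with $(1-\epsilon)\pi+\epsilon p=p^2$. Let $A$ be a random line with probability $1-\epsilon$, the whole space with probability $\epsilon p$, and empty otherwise. Then $A$ is pairwise independent with marginals $p$, and
\[
\E h(A)\le(1-\epsilon)d+\epsilon pK\le d .
\]
Let $B$ be a uniformly random translate of a fixed basis of the matroid. Its marginals are $K/q^m\le p$, and $\E h(B\cap V)=\E|B\cap V|=K/2$. Lemma \ref{lem:half} with $\beta=DK$ now gives $K/2\le51(Dd+D)$.
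\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Clearly $D_n\ge1$, so for the lower bound we may assume $n\ge4$. Let $q$ be the largest power of two with $q^2\le n$, and let $d$ be the largest integer with $d(d+1)/2\le q$. Take the variables of Lemma \ref{lem:rm} with $m=2$ and add $n-q^2$ constant variables. This gives $D_n\ge d/204$. Since $(d+2)^2>2q>\sqrt n$, we conclude that $206D_n\ge d+2>n^{1/4}$.

For the upper bound, take $w$ from Theorem \ref{thm:GHIM}, so that $g=\sqrt{nw}$ satisfies $h\le g\le\sqrt n\,h$. Let $v\in\R^n$ have entries $\sqrt{w(i)}$. For $u>0$, the scalar Gaussians with covariance $R=I+uvv^t$ have $g_R(S)=\log(1+u\,w(S))$. The identity
\[
\sqrt{w(S)}=\frac1{2\pi}\int_0^\infty\log\big(1+u\,w(S)\big)\,u^{-3/2}\,du
\]
shows that $g$ lies in the closed cone they generate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rank}]
Let $g(S)=r$ if $h(S)>0$, and $g(S)=0$ otherwise. This is $r$ times the rank function of a family of subspaces of $\R$, so $g\in\G_n$ by Theorem \ref{thm:CGY}. For the lower bound, apply Lemma \ref{lem:rm} with $d=2$, $m=r-1$ and $q\ge r$ a power of two. Then $K=r$.
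\end{IEEEproof}

\section{The Gaussian Inner Bound on Network Capacity}\label{sec:network}

Network rates are differences of entropies, and for them the loss can be larger. We consider index coding networks. There are $k$ independent messages, indexed by $[k]=\{1,\ldots,k\}$, and one shared link of unit capacity, indexed by $0$. Receiver $i$ wants message $i$. It hears the shared link and knows the messages in a set $W_i\subseteq[k]\setminus i$. Define the \emph{Gaussian sum rate} as
\begin{equation}\label{eq:rate}
\sup\Big\{\sum_{i=1}^kI_g(i;0|W_i)\ :\ g\in\G_{k+1}^+,\ \ g([k])=\sum_{i=1}^kg(i),\ \ g(0)\le1\Big\}.
\end{equation}
If receiver $i$ decodes exactly, its term equals $g(i)$. We require neither exact decoding nor deterministic encoding, so an upper bound on (\ref{eq:rate}) also covers formulations that impose them.

\begin{theorem}\label{thm:network}
For every $\varepsilon>0$ there are index coding networks, with $k$ arbitrarily large, in which a binary linear code has sum rate at least $k^{1-\varepsilon}$ and the Gaussian sum rate is at most $k^\varepsilon$.
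\end{theorem}

Both exponents are optimal. The sum capacity is at most $k$, and forwarding a single message shows that (\ref{eq:rate}) is at least $1$.

\subsection{An Inequality for Independent Sources}

A point of the closed cone with independent messages may be a limit of Gaussians whose messages are dependent. The following lemma deals with this.

\begin{lemma}\label{lem:indep}
Let $g\in\G_{k+1}$ satisfy $g([k])=\sum_{i=1}^kg(i)$. Then the function $S\mapsto I_g(S;0\,|\,[k]\setminus S)$ on the subsets of $[k]$ is a limit of positive multiples of functions of the form (\ref{eq:mac}).
\end{lemma}

The proof is in the Appendix.

\begin{lemma}\label{lem:index}
Let $M$ be a real $k\times k$ matrix of rank $\rho$ with $M_{ii}=1$, $|M_{ij}|\le1$, and $M_{ij}=0$ for $j\in W_i$. Then every $g\in\G_{k+1}$ with $g([k])=\sum_{i=1}^kg(i)$ satisfies
\[
\sum_{i=1}^kI_g(i;0|W_i)\le\rho\,I_g([k];0).
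\]
\end{lemma}

\begin{IEEEproof}
Let $U_i=[k]\setminus(W_i\cup i)$. By the chain rule and Lemma \ref{lem:indep}, it suffices to prove
\begin{equation}\label{eq:index}
\sum_if(i|U_i)\le\rho f([k])
\end{equation}
for $f$ of the form (\ref{eq:mac}).

Apply John's theorem to the column space of $M$ with the maximum norm. Let $b_j$ represent the $j$th column and $a_i$ the $i$th coordinate functional. This gives $M_{ij}=a_i^tb_j$ with $a_i,b_j\in\R^\rho$, $|a_i|\le1$ and $|b_j|^2\le\rho$.

Let $X_1,\ldots,X_k,Z$ be independent standard Gaussian vectors and put $Y=\sum_jb_j\otimes C_j^{1/2}X_j+Z$. Then
\[
(a_i^t\otimes I)Y=C_i^{1/2}X_i+\sum_{j\in U_i}M_{ij}C_j^{1/2}X_j+(a_i^t\otimes I)Z .
\]
The terms after the first are independent of $X_i$, and their total covariance is at most $I+\sum_{j\in U_i}C_j$. Hence $f(i|U_i)\le2I(X_i;Y)$. Using in turn the independence of the $X_i$, Fischer's inequality and the concavity of $\log\det$, we get
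\begin{align*}
\sum_if(i|U_i)&\le2I(X_{[k]};Y)=\log\det\Big(I+\sum_jb_jb_j^t\otimes C_j\Big)\\
&\le\sum_{l=1}^\rho\log\det\Big(I+\sum_jb_{jl}^2C_j\Big)\le\rho\log\det\Big(I+\sum_j\frac{|b_j|^2}{\rho}C_j\Big).
\end{align*}
This proves (\ref{eq:index}).
\end{IEEEproof}

\subsection{The Network}

\begin{IEEEproof}[Proof of Theorem \ref{thm:network}]
Let $q$ be a power of two. Label the messages by the subsets $\omega_i\subseteq[q^3]$ of size $q^2-1$, so that $k=\binom{q^3}{q^2-1}\ge q^{q^2-1}$. Put $s_{ij}=|\omega_i\cap\omega_j|$ and
\[
W_i=\{j\ne i:\ s_{ij}\equiv-1\pmod q\}.
\]

Let each message be a bit $x_j$. For each $(q-1)$-subset $\sigma$ of $[q^3]$, send the sum modulo $2$ of the $x_j$ with $\sigma\subseteq\omega_j$. This takes at most $q^{3q}$ bits. Receiver $i$ adds the bits with $\sigma\subseteq\omega_i$ and obtains $\sum_j\binom{s_{ij}}{q-1}x_j$. By Lucas' theorem, this equals $x_i+\sum_{j\in W_i}x_j$ modulo $2$. So every receiver decodes, and the sum rate is at least $k/q^{3q}$.

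Over the reals, put $t_{ij}=(s_{ij}+1)/q\in(0,q]$ and
\[
M_{ij}=\frac1{(q-1)!}\prod_{l=1}^{q-1}(t_{ij}-l).
\]
Then $M_{ii}=1$, and $M_{ij}=0$ for $j\in W_i$. If $t_{ij}\in[a,a+1]$ for an integer $0\le a\le q-1$, the product has absolute value at most $a!\,(q-1-a)!$. Hence $|M_{ij}|\le1$.

The matrix $M$ is a linear combination of the matrices $\big[\binom{s_{ij}}{l}\big]$ with $l<q$. The $l$th of these is the Gram matrix of the vectors that list the $l$-subsets of each $\omega_i$. Therefore $M$ has rank at most $\sum_{l<q}\binom{q^3}{l}\le q^{3q}$. For monotone $g$ we have $I_g([k];0)\le g(0)$, so Lemma \ref{lem:index} bounds (\ref{eq:rate}) by $q^{3q}$. Finally, $q^{3q}\le k^{3q/(q^2-1)}\le k^\varepsilon$ for large $q$.
\end{IEEEproof}

\section{Share Sizes in the Gaussian Cone}\label{sec:secret}

Let $0$ index a secret and let $\N$ index the shares. An access structure is an increasing family of \emph{authorized} subsets of $\N$ that contains $\N$ but not $\emptyset$. A monotone submodular function $g$ with $g(0)>0$ \emph{realizes} it if $I_g(0;S)=g(0)$ for authorized $S$ and $I_g(0;S)=0$ for all other $S$.

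\begin{theorem}\label{thm:secret}
There is a constant $c>0$ such that, for infinitely many $n$, some access structure on $n$ participants has the following two properties.
\begin{enumerate}
\item It is realized by a binary linear scheme in which the secret and each share are single bits.
\item Every $g\in\G_{n+1}^+$ that realizes it satisfies $\sum_{i=1}^ng(i)\ge2^{cn}g(0)$.
\end{enumerate}
\end{theorem}

Only the constant $c$ can be improved. Indeed, for any access structure one can share a real secret additively within each minimal authorized set, as in \cite{BL}. By Theorem \ref{thm:CGY}, this gives a realization in $\G_{n+1}^+$ with $g(i)\le2^ng(0)$.

\begin{lemma}[Rank bound for the Gaussian cone]\label{lem:rank}
Let $M$ be a real matrix of rank $r\ge1$. Attach a set $B_x\subseteq\N$ to each row $x$ and a set $A_y\subseteq\N$ to each column $y$. Let $r_i$ be the rank of the submatrix with rows $\{x:i\in B_x\}$ and columns $\{y:i\notin A_y\}$. If $g\in\G_{n+1}^+$ and $I_g(0;i)=0$ for all $i\in\N$, then
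\[
\min_xI_g(0;B_x)-\max_yI_g(0;A_y)\le\sum_{i\in\N}\frac{r_i}{r}\,g(i).
\]
\end{lemma}

\begin{IEEEproof}
Passing to a submatrix does not increase the $r_i$. So we may assume that $M$ is $r\times r$ and nonsingular, and after scaling that its rows $a_x$ are unit vectors. Put $\kappa=-\log(\det M)^2\ge0$. Let $X=(X_0,\ldots,X_n)$ have admissible covariance $R$.

(a) We first prove an inequality whose error term is proportional to the length $T_0$ of the secret:
\begin{equation}\label{eq:dim}
\sum_xI_{g_R}(0;B_x)-\sum_yI_{g_R}(0;A_y)\le\sum_{i\in\N}r_ig_R(i)+\kappa T_0 .
\end{equation}
Take $r$ independent copies $X^{(y)}$ of $X$, one for each column. For $a\in\R^r$ put $X[a]=\sum_ya(y)X^{(y)}$. If $a$ is a unit vector, then $X[a]$ has the law of $X$ and is independent of all the tuples $X[a']$ with $a'\perp a$.

For $i\in\N$, let $V_i$ be the span of the standard basis vectors $e_y$ with $i\in A_y$, and let $U_i$ be the span of the $a_x$ with $i\in B_x$. The orthogonal complement of $V_i$ in $U_i+V_i$ has dimension $r_i$. Let $O_i$ be an orthonormal basis of it, and define
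\[
\mathbf X_0=(X_0^{(y)})_y,\qquad Y=(X_i^{(y)}:i\in A_y),\qquad Y'=(X_i[a]:i\in\N,\ a\in O_i).
\]
Since the copies are independent,
\begin{equation}\label{eq:a1}
2I(\mathbf X_0;Y)=\sum_yI_{g_R}(0;A_y).
\end{equation}

Fix a component $X_i[a]$ of $Y'$. The other components of $Y'$, together with $Y$ and $\mathbf X_0$, are functions of the $X_j[a]$ with $j\ne i$ and of the tuples $X[a']$ with $a'\perp a$. By admissibility, the conditional covariance of $X_i[a]$ given all of these is at least $I$. The chain rule then gives $\log\det\Cov(Y'|Y,\mathbf X_0)\ge0$. Therefore
\begin{equation}\label{eq:a2}
2I(\mathbf X_0;Y'|Y)\le\log\det\Cov(Y')\le\sum_{i\in\N}r_ig_R(i).
\end{equation}

The pair $(Y,Y')$ determines $X_i[a_x]$ whenever $i\in B_x$. Moreover, $(X_0[a_x])_x=(M\otimes I)\mathbf X_0$. Fischer's inequality for the conditional covariance of this vector gives
\[
\log\det\Cov(\mathbf X_0|Y,Y')-\kappa T_0\le\sum_xg_R(0|B_x).
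\]
Hence $2I(\mathbf X_0;Y,Y')\ge\sum_xI_{g_R}(0;B_x)-\kappa T_0$. Together with (\ref{eq:a1}) and (\ref{eq:a2}), this proves (\ref{eq:dim}). Admissibility was used only for $i\in\N$. So (\ref{eq:dim}) remains true if $X_0$ is replaced by a subvector of an invertible linear image of $X_0$.

(b) We next replace $T_0$ by an effective dimension. Choose coordinates for $X_0$ in which $\Cov(X_0)=I$ and $\Cov(X_0|X_\N)=\mathrm{diag}(1-\sigma_l)$, and let $\tau=\sum_l\sigma_l$. Let $X_0'$ consist of the coordinates with $\sigma_l\ge1/2$, and let $X_0''$ consist of the others. The length of $X_0'$ is at most $2\tau$. For every $S\subseteq\N$,
\[
0\le2I(X_0;X_S)-2I(X_0';X_S)\le2I(X_0'';X_\N|X_0')=-\sum_{\sigma_l<1/2}\log(1-\sigma_l)\le2\tau .
\]
Applying (\ref{eq:dim}) to $X_0'$, we see that (\ref{eq:dim}) holds for $X_0$ with $\kappa T_0$ replaced by $2(\kappa+r)\tau$.

(c) It remains to bound $\tau$. Transform each share to have identity covariance. Let $C$ be the joint covariance of the transformed shares, and let $L$, with blocks $L_i$, be their cross-covariance with $X_0$. Then $\tau=\tr(L^tC^{-1}L)$ and $LL^t\preceq C$. Since $I_{g_R}(0;i)=-\log\det(I-L_i^tL_i)$, we also have $\tr(L^tL)\le\sum_{i\in\N}I_{g_R}(0;i)$. The eigenvalues $\lambda$ of $C$ satisfy
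\[
\sum_\lambda(\lambda-1-\log\lambda)=-\log\det C=\sum_{i\in\N}g_R(i)-g_R(\N)\le\sum_{i\in\N}g_R(i),
\]
and each summand on the left is nonnegative. In an orthonormal eigenbasis $(v_\lambda)$ of $C$ we have $\tau=\sum_\lambda|L^tv_\lambda|^2/\lambda$, where each term is at most $1$. Splitting this sum at $\lambda=\eta$, with $0<\eta<1/e$, gives
\begin{equation}\label{eq:tau}
\tau\le\frac1\eta\sum_{i\in\N}I_{g_R}(0;i)+\frac1{\log(1/\eta)-1}\sum_{i\in\N}g_R(i).
\end{equation}

Now let $c\,g_R\to g$ as in Lemma \ref{lem:normal}. Multiply (\ref{eq:tau}) by $c$, pass to the limit, and then let $\eta\to0$. Since $I_g(0;i)=0$, this shows that $c\tau\to0$. The error term in (b) therefore vanishes in the limit, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:secret}]
There is a constant $\gamma>0$ such that, for arbitrarily large even $v$, some cubic graph on $v$ vertices has the following property: every set $U$ of at most $v/2$ vertices has an edge boundary $\partial U$ of size at least $\gamma|U|$ \cite{Bollobas}. Fix such a graph, with edge set $E$, and a vertex $u_0$. Fix an integer $\ell$, independent of $v$, with $\ell^{\gamma/2}\ge4$.

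The participants are the pairs $(u,\xi)$, where $u$ is a vertex and $\xi$ assigns an element of $[\ell]$ to each edge at $u$. Thus $n=\ell^3v$. To share a uniform bit $s$, draw independent uniform bits $y=(y_{e,j})_{e\in E,\,j\in[\ell]}$ and give $(u,\xi)$ the bit
\[
s\cdot1[u=u_0]+\sum_{e\ni u}y_{e,\xi(e)}\pmod2 .
\]
By linearity, each set of shares either determines $s$ or is independent of it. This defines the access structure and proves the first property. No single participant is authorized.

For $x\in[\ell]^E$, let $B_x$ consist of the pairs $(u,\xi)$ in which $\xi$ agrees with $x$. These shares sum to $s$, so $B_x$ is authorized. For each value of $y$, let $A_y$ consist of the participants whose share is $0$ when $s=1$ and the random bits equal $y$. They also receive $0$ when $s$ and all the random bits are $0$, so $A_y$ is not authorized.

Given $x$ and $y$, put $z_e=(-1)^{y_{e,x(e)}}$, and $z_F=\prod_{e\in F}z_e$ for $F\subseteq E$. For a vertex $u$ put $\chi_u=(-1)^{1[u=u_0]}\prod_{e\ni u}z_e$. For a set $U$ of vertices put $\chi_U=\prod_{u\in U}\chi_u$, so that $\chi_U=\pm z_{\partial U}$ with a sign depending only on $U$. Define
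\[
M_{xy}=z_E\sum_{|U|\le v/2}\chi_U=\sum_{|U|\le v/2}\pm\,z_{E\setminus\partial U}.
\]

Regard row $x$ as a function of $y$. Only $U=\emptyset$ has empty boundary, so the Fourier expansion of this row contains exactly one character of degree $|E|$, namely $\prod_e(-1)^{y_{e,x(e)}}$. These characters are distinct for distinct $x$. Hence the rows are linearly independent, and $r=\ell^{|E|}$.

Suppose that $i=(u,\xi)$ lies in $B_x\setminus A_y$. Then $\chi_u=-1$. For $u\notin U$ and $|U|<v/2$, the terms of $U$ and $U\cup u$ cancel, so only terms with $|U|=v/2$ remain. Each of them depends on $x$ through at most $|E|-\gamma v/2$ coordinates. Therefore
\[
r_i\le2^v\ell^{|E|-\gamma v/2}\le2^{-v}r .
\]
Lemma \ref{lem:rank} gives $g(0)\le2^{-v}\sum_{i\in\N}g(i)$. This is the second property, with $c=\ell^{-3}$.
\end{IEEEproof}

\section{Discussions and Conclusions}\label{sec:concl}

The theorem of \cite{SH} for three variables does not extend to many variables even up to a constant factor, whatever the lengths of the Gaussian vectors. The obstruction is Theorem \ref{thm:pi}: pairwise independent sampling collects a constant fraction of the entropy of a monotone Gaussian point, while for Reed--Muller codes it collects a vanishing fraction. As an inner bound, the cone can lose a factor $k^{1-o(1)}$ in index coding and a factor $2^{\Omega(n)}$ in secret sharing.

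We have not determined the exponent of $D_n$, which lies between $1/4$ and $1/2$. The constants have not been optimized, and our bounds give no information for small $n$. Theorems \ref{thm:network} and \ref{thm:secret} concern points of the Gaussian cone, and make no claim about schemes that process Gaussian variables nonlinearly. Finally, Lemma \ref{lem:rank} assumes that each single share is independent of the secret. It would be interesting to know whether an exponential bound survives without this assumption, when authorized sets are only required to carry one more unit of information about the secret than unauthorized ones.

\section*{Appendix\\Proof of Lemma \ref{lem:indep}}

We first show that for every matrix $H$, every $\Sigma\succ0$ and every $\theta>1$,
\begin{equation}\label{eq:pert}
\log\det(I+H\Sigma H^t)\le\theta\log\det(I+HH^t)+\sum_{\lambda>\theta}\log\lambda ,
\end{equation}
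where $\lambda$ runs over the eigenvalues of $\Sigma$. Obtain $\Delta$ from $\Sigma$ by replacing each $\lambda$ by $\max(1,\lambda/\theta)$. Then $\Sigma\preceq\theta\Delta$ and $\Delta\succeq I$, so
\[
\det(I+H\Sigma H^t)\le\det\Delta\,\det(\Delta^{-1}+\theta H^tH)\le\det\Delta\,\det(I+\theta H^tH).
\]
Since $1+\theta y\le(1+y)^\theta$ for $y\ge0$, this proves (\ref{eq:pert}).

Now consider any jointly Gaussian $X_0,\ldots,X_k$ with covariance $R\succ0$. Invertible maps of the individual variables do not change mutual informations. So we may assume that $\Cov(X_j)=I$ for $j\in[k]$ and that $X_0=\sum_{j=1}^kH_jX_j+Z$, where $Z$ is standard and independent of $X_{[k]}$. For $S\subseteq[k]$, let $H_S=[H_j]_{j\in S}$ and $\Sigma=\Cov(X_S|X_{[k]\setminus S})$. Put
\[
f(S)=\log\det(I+H_SH_S^t),\qquad\tilde f(S)=I_{g_R}(S;0\,|\,[k]\setminus S)=\log\det(I+H_S\Sigma H_S^t).
\]
The function $f$ has the form (\ref{eq:mac}).

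Let $\delta=\sum_{j=1}^kg_R(j)-g_R([k])=-\log\det R_{[k]}$. We have $\tr(\Sigma-I)\le0$ and $-\log\det\Sigma=\delta+\log\det R_{[k]\setminus S}\le\delta$. Hence the eigenvalues of $\Sigma$ satisfy $\sum_\lambda(\lambda-1-\log\lambda)\le\delta$. There is a constant $K_\theta$ such that $|\log\lambda|\le K_\theta(\lambda-1-\log\lambda)$ outside $[1/\theta,\theta]$. Applying (\ref{eq:pert}) to $(H_S,\Sigma)$ and to $(H_S\Sigma^{1/2},\Sigma^{-1})$, we obtain
\[
\tilde f(S)\le\theta f(S)+K_\theta\delta,\qquad f(S)\le\theta\tilde f(S)+K_\theta\delta .
\]

Along a sequence with $c\,g_R\to g$, the hypothesis gives $c\delta\to0$, and $c\tilde f(S)\to I_g(S;0\,|\,[k]\setminus S)$. Since $\theta>1$ is arbitrary, $cf(S)$ has the same limit. \hfill$\blacksquare$

\end{document}
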